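\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myThm}{Theorem}
\newtheorem{myCor}{Corollary}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Online Multi-Agent Forecasting Against Every Spring Network\\ in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how long an online forecaster must watch $N$ interacting agents before it predicts as well as the best interaction graph in hindsight. We consider linear attractive coupling, as in spring, diffusion and consensus systems. Although the graph has order $N^2$ free weights, we show that polylogarithmically many rounds suffice. The graph may be dense, the data are arbitrary apart from bounded targets, and the sizes of the states and weights enter only through a logarithm. The minimax regret per agent over $T\lesssim N^2$ rounds is $\sqrt T$ up to logarithmic factors, and a polynomial-time forecaster attains $T^{5/6}$ up to such factors. The proofs rest on a geometric inequality obtained by optimal transport: once $O(\log N)$ directions are discarded at each agent, the total tension of any spring network, in any dimension, is at most $O(\sqrt{\log N})$ times the total size of its net forces. The results cover all directed graphs with equal in- and out-degrees. If the weights may be unbalanced or negative, order $N$ rounds are necessary.
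\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} multi-agent systems evolve because each agent is pulled toward some of the others. If agent $p$ has state $x^{(p)}$, the simplest such law is
\begin{equation}\label{eq:law}
f^{(p)}=\sum_{q=1}^N w_{pq}\big(x^{(q)}-x^{(p)}\big),\qquad w_{pq}\ge0 .
\end{equation}
It gives the acceleration of particles joined by ideal springs, the rate of change in a diffusion or consensus process, and the net current at a node of a resistor network. Usually the graph is unknown and has to be learned from the motion~\cite{nri}.

Li et al.~\cite{copu} proposed to learn the graph online. They combine pairwise predictors by multiplicative weights, test the method on spring systems among others, and support it with a regret analysis against the best \emph{single} partner of each agent. A single partner cannot explain~\eqref{eq:law}. We therefore ask how many rounds are needed to compete with the best \emph{entire network}.

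The difficulty is cancellation, since a net force can be a small difference of large pulls. Take a ring of $n$ clusters with $n$ agents each, so that $N=n^2$. Join consecutive clusters by springs whose $n\times n$ weight matrix is dense and doubly stochastic. In round $t$, give each agent of cluster $j$ the state $n^2\sin(2\pi j/n+t)$ plus any bounded perturbation. Every net force is $O(1)$. Yet a typical agent has order $\sqrt N$ neighbors, whose pulls add up to order $\sqrt N$ in absolute value. Regret bounds based on dimension, sparsity or norms are vacuous here for the first $N^{\Omega(1)}$ rounds.

We show that reciprocity limits such cancellation. View the history of each agent as a point in $\R^T$. A large tension that cancels at one agent must be passed on to other agents, and there are only $N$ of them. It turns out that large tensions can therefore occupy only $O(\log N)$ directions at a typical agent, whatever the points and the weights are. A forecaster can handle these directions by ordinary regression, and what remains is small.

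Write $\Lambda=\log(NTB)$, where $B$ bounds the states and weights. Our contributions are the following.
\begin{itemize}
\item We prove a dimension-free \emph{tension inequality} with a sharp exponent (Theorem~\ref{thm:tension}). Its proof also shows that plain nonnegative least squares estimates the forces at rate $\sqrt{\log N/T}$ for every design (Corollary~\ref{cor:ls}).
\item For every $k$ we give a deterministic forecaster with regret $O(k^{3/2}N^{1/(k+1)}\Lambda\sqrt T)$ per agent and time $N^{k+O(1)}\Lambda$ per round. For $k=\lceil\log N\rceil$ the regret is $O(\Lambda^{5/2}\sqrt T)$ (Theorem~\ref{thm:regret}).
\item We give a polynomial-time forecaster with regret $O(\Lambda^6T^{5/6})$ per agent. Its average regret falls below $\varepsilon$ at horizon $\mathrm{poly}(\Lambda/\varepsilon)$ (Theorem~\ref{thm:poly}).
\item We show that regret $\Omega(\sqrt T)$ is unavoidable, and that without balance or without nonnegativity the regret stays linear for $\Omega(N)$ rounds (Theorem~\ref{thm:lower}).
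\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} states the problem. Section~\ref{sec:unit} proves the tension inequality and builds a prediction unit on it. Section~\ref{sec:poly} turns the unit into a polynomial-time forecaster. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
\mypar{Learning interaction graphs}
Recovery from $O(\log N)$ observations is known for sparse linear systems under conditions on the stationary covariance~\cite{bento}. Vu, Lokhov and Vuffray~\cite{vu} obtain entrywise recovery of dense symmetric systems, using excitation by Gaussian noise. Joint estimation of a graph and an interaction law is studied under coercivity conditions in~\cite{lang}. We make no assumption of this kind. The graph may then be unidentifiable, and our guarantees concern forecasts.

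\mypar{Sign constraints as regularization}
Nonnegative least squares can replace the Lasso on designs with a self-regularizing property~\cite{slawski}. The statistical result closest to ours is due to Soloff, Guntuboyina and Jordan~\cite{soloff}. They estimate a dense precision matrix with nonpositive off-diagonal entries at rate $\sqrt{\log N/T}$ in symmetrized Stein loss. Their data are independent Gaussian samples, and their bound grows as the largest correlation approaches one. The ring above has correlations close to one.

\mypar{Online learning for prediction}
Applied to one agent, online ridge regression has regret $O(N\Lambda)$~\cite{vovk,azoury}. Sparsity regret bounds replace $N$ by the number of neighbors~\cite{gerch}. The regret of exponentiated gradient scales with the weighted degree times the largest state difference~\cite{kw}. We know of no earlier guarantee for the full class~\eqref{eq:law} with symmetric weights that is nontrivial after $N^{o(1)}$ rounds, even with unlimited computation.

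\mypar{Geometry of stressed networks}
Serre~\cite{serre1} used optimal transport to bound determinants of a positive stress field by its divergence, and later treated stresses carried by graphs~\cite{serre2}. We borrow from him the idea of testing equilibrium against a transport map. His estimates concern determinants in a fixed dimension. We use a Gaussian source measure and obtain an estimate for individual edges in any dimension. Our exponent is the one in the joints problem~\cite{guthkatz}.

\section{Problem Formulation}\label{sec:problem}
There are $N\ge2$ agents and $T$ rounds. In round $t$ the forecaster sees all states $x_t^{(p)}\in\R$, outputs forecasts $\hat y_t^{(p)}\in[-1,1]$, and then sees the targets $y_t^{(p)}$. A target may be, for example, the next velocity or acceleration. Vector states are handled one coordinate at a time.

Let $x_p,y_p,\hat y_p\in\R^T$ collect the values of agent $p$, and put $\phi_{pq}=x_q-x_p$. A \emph{network} is a nonnegative matrix $W=(w_{pq})$. Its \emph{forces} are $f_p=\sum_q w_{pq}\phi_{pq}$. It is \emph{balanced} if $\sum_qw_{pq}=\sum_qw_{qp}$ for all $p$. Symmetric networks are balanced. Balance is equivalent to
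\begin{equation}\label{eq:balance}
\sum_{p,q}w_{pq}(\psi_q-\psi_p)=0\qquad\text{for all }\psi\in\R^N .
\end{equation}
The regret of agent $p$ and the regret per agent are
\[
R_p(W)=\|y_p-\hat y_p\|^2-\|y_p-f_p\|^2,\qquad R(W)=\frac1N\sum_pR_p(W).
\]
The online results use two assumptions.

\noindent\textbf{(AS1)} \emph{All targets lie in $[-1,1]$.}

\noindent\textbf{(AS2)} \emph{For a known $B\ge2$, all states lie in $[-B,B]$ and all weights are at most $B$.}

Since $B$ enters only through $\Lambda=\log(NTB)$, it may be any polynomial in $N$ and $T$ at the price of a constant factor. The letter $C$ denotes absolute constants, and $\gamma$ is the standard Gaussian measure. Running times count real arithmetic operations, exponentials and random draws. We use three standard facts.

\noindent\textbf{(F1)} Affine images of log-concave measures are log-concave. A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$~\cite{lv}. If it is nonnegative, its mean is at least $\sigma$~\cite{kpb}.

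\noindent\textbf{(F2)} With $d$ features in $[-X,X]$, labels in $[-2,2]$ and ridge parameter $\lambda$, the Vovk--Azoury--Warmuth forecaster has square-loss regret at most $\lambda\|\theta\|^2+4d\log(1+TX^2/\lambda)$ against every $\theta\in\R^d$, on every sequence~\cite{vovk,azoury}.

\noindent\textbf{(F3)} Suppose the labels and the forecasts of $M$ experts lie in $[-2,2]$. Averaging the experts with weights proportional to $\exp(-\text{past square loss}/32)$ has regret at most $32\log M$ against each of them~\cite{cbl}.

\section{Anchored Prediction Unit}\label{sec:unit}
\subsection{Tension in a balanced network}
The tension of edge $(p,q)$ is $w_{pq}\|\phi_{pq}\|$. We bound the part of it that lies outside a small subspace attached to $p$. Neither AS1 nor AS2 is needed in this subsection.

\begin{myLem}\label{lem:entropy}
Let $\mu$ be a probability measure on $\R^d$ with density at most $M$ relative to $\gamma$, mean $h$ and covariance $\Sigma$. Then $\|h\|^2\le2\log M$. For each integer $k\ge0$ there is a subspace $S$ of dimension at most $k$ such that
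\[
\dist(v,S)\le\sqrt e\,M^{1/(k+1)}\sqrt{v^\top\Sigma v}\qquad\text{for all }v\in\R^d.
\]
\end{myLem}
\begin{proof}
Let $\lambda_i$ be the eigenvalues of $\Sigma$. A Gaussian has the largest entropy for a given covariance, so
\[
\|h\|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2\KL(\mu\|\gamma)\le2\log M .
\]
All terms on the left are nonnegative. An eigenvalue below $e^{-1}M^{-2/(k+1)}$ contributes more than $2\log M/(k+1)$, so there are at most $k$ such eigenvalues. Let $S$ be the span of their eigenvectors.
\end{proof}

\begin{myThm}[Tension inequality]\label{thm:tension}
Let $x_1,\dots,x_N\in\R^d$ and let $k\ge0$ be an integer. There are subspaces $S_1,\dots,S_N$ of dimension at most $k$ such that every balanced network satisfies
\[
\sum_{p,q}w_{pq}\dist(\phi_{pq},S_p)\le\sqrt{2e\log N}\;N^{1/(k+1)}\sum_p\|f_p\| .
\]
\end{myThm}
\begin{proof}
For prices $\psi\in\R^N$ define the closed convex cells
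\[
K_p=\{g\in\R^d:\ \ip g{x_p}-\psi_p\ge\ip g{x_q}-\psi_q\ \text{ for all }q\}.
\]
As in semi-discrete optimal transport~\cite{aha}, choose $\psi$ to minimize
\begin{equation}\label{eq:prices}
J(\psi)=\int\max_q\big(\ip g{x_q}-\psi_q\big)\,d\gamma(g)+\frac1N\sum_q\psi_q .
\end{equation}
A minimizer exists, because $J$ is continuous, is unchanged when a constant is added to all prices, and satisfies $J(\psi)\ge(\max_q\psi_q-\min_q\psi_q)/N$. The one-sided derivative of $J$ as $\psi_p$ decreases is $\gamma(K_p)-1/N$. Hence $\gamma(K_p)\ge1/N$ for every $p$.

Let $\mu_p$ be $\gamma$ conditioned on $K_p$, with mean $h_p$ and covariance $\Sigma_p$. It is log-concave and has density at most $N$ relative to $\gamma$. Let $S_p$ be given by Lemma~\ref{lem:entropy}. Under $\mu_p$ the variable $\psi_q-\psi_p-\ip g{\phi_{pq}}$ is nonnegative. By (F1),
\[
\sqrt{\phi_{pq}^\top\Sigma_p\phi_{pq}}\le\psi_q-\psi_p-\ip{h_p}{\phi_{pq}} .
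\]
Multiply by $w_{pq}$ and sum. The prices cancel by~\eqref{eq:balance}, which leaves
\[
\sum_{p,q}w_{pq}\sqrt{\phi_{pq}^\top\Sigma_p\phi_{pq}}\le-\sum_p\ip{h_p}{f_p}\le\sqrt{2\log N}\sum_p\|f_p\| .
\]
The distance bound in Lemma~\ref{lem:entropy} completes the proof.
\end{proof}

The exponent is sharp. Take the grid $\{1,\dots,n\}^{k+1}$ with unit springs between adjacent points. Only boundary points feel a force, so $\sum_p\|f_p\|\le2(k+1)n^k$. Each point has unit edges in $k+1$ orthogonal directions, and their distances to any $k$-dimensional subspace sum to at least one. The ratio of the two sums is thus at least $N^{1/(k+1)}/(2k+2)$.

The same cells give an offline guarantee that needs no tuning.

\begin{myCor}\label{cor:ls}
Fix any states, and let $F=(f_p)_p$ be the forces of a balanced network, with $\|F\|^2=s^2NT$. Suppose $y_p=f_p+\sigma\xi_p$, where each $\xi_p$ has law $\gamma$. Let $\hat F$ be the least-squares fit over all balanced networks. Then
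\[
\frac{\E\|\hat F-F\|^2}{NT}\le2\sigma s\sqrt{\frac{2\log N}T}+\frac{2\sigma^2\log N}T .
\]
\end{myCor}
\begin{proof}
Let $g_p$ be the point of $K_p$ nearest to $\xi_p$, and put $\Delta^2=\sum_p\|\xi_p-g_p\|^2$. Talagrand's inequality~\cite{talagrand} bounds the squared $2$-Wasserstein distance between $\mu_p$ and $\gamma$ by $2\KL(\mu_p\|\gamma)$. Hence $\E\Delta^2\le2N\log N$. Since $\ip{g_p}{\phi_{pq}}\le\psi_q-\psi_p$, balance gives $\sum_p\ip{g_p}{\hat f_p}\le0$, and so $\ip\xi{\hat F}\le\Delta\|\hat F\|$. As $\hat F$ is a projection onto a polyhedral cone containing $F$,
\[
\|\hat F-F\|^2\le\sigma\ip\xi{\hat F-F}\le\sigma\Delta\big(\|F\|+\|\hat F-F\|\big)-\sigma\ip\xi F .
\]
Thus $\|\hat F-F\|^2\le2\sigma\Delta\|F\|+\sigma^2\Delta^2-2\sigma\ip\xi F$. Take expectations.
\end{proof}

\subsection{Model design}
The subspaces $S_p$ depend on future states, so an online forecaster cannot compute them. We replace $S_p$ by the span of a few vectors $\phi_{pa}$, and call these agents $a$ the \emph{anchors} of $p$. The unit for agent $p$ receives a family $\mathcal I$ of candidate anchor sets, each of size at most $n$, where $n\ge1$. Put $D=3NB^2\sqrt T$. For a fixed gain $\eta>0$ the unit performs two operations.

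\mypar{Anchor-based prediction}
For each $I\in\mathcal I$ and each agent $q$, run the forecaster of (F2) with $\lambda=(2NBD)^{-2}$ on the features $x_t^{(a)}-x_t^{(p)}$, $a\in I\cup\{q\}$. Clip its output to $[-2,2]$. Its labels are the unit's own residuals $\rho_t=y_t^{(p)}-\hat y_t^{(p)}$.

\mypar{Amplified aggregation}
Combine these outputs by (F3) into a number $v_t$. Forecast $\hat y_t^{(p)}=\max\{-1,\min\{1,\eta v_t\}\}$. Amplifying and then clipping is a device from online boosting~\cite{boost}.

\smallskip
The complete unit runs one such copy, with its own residuals, for each power of two $\eta\in[1,6D]$. It combines the copies by (F3).

\subsection{Regret analysis}
For an anchor set $I$ define
\[
Q_p(I)=\Big\{\sum_{a\in I}\alpha_a\phi_{pa}:\ |\alpha_a|\le D\Big\},\qquad
\tau_p(I)=\sum_qw_{pq}\dist\big(\phi_{pq},Q_p(I)\big).
\]
The first lemma shows that the unit pays only for the tension that the anchors miss.

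\begin{myLem}\label{lem:unit}
Under AS1 and AS2, on every sequence of at most $T$ rounds, for every network $W$ and every $I\in\mathcal I$,
\[
R_p(W)\le C\sqrt{n\Lambda}\,\big(\|f_p\|+\tau_p(I)\big)+Cn\Lambda .
\]
\end{myLem}
\begin{proof}
Fix a copy with gain $\eta$. Call $u$ \emph{simple} if, for some $q$, it is a combination of the vectors $\phi_{pa}$, $a\in I\cup\{q\}$, with coefficients of size at most $2NBD$. There are at most $(N+1)^{n+1}$ predictors. By (F2) and (F3), every simple $u$ satisfies $\|\rho-v\|^2\le\|\rho-u\|^2+\kappa^2$, where $\kappa^2=Cn\Lambda\ge1$. Expanding the squares gives
\begin{equation}\label{eq:simple}
\ip\rho{u-v}\le\kappa^2\qquad\text{for all simple $u$ with }\|u\|\le\kappa .
\end{equation}

Write $\phi_{pq}=a_q+e_q$, where $a_q$ is the nearest point of $Q_p(I)$. Then $f_p=a_0+\sum_qw_{pq}e_q$, where $a_0=\sum_qw_{pq}a_q$ has norm at most $\|f_p\|+\tau_p(I)$. Put
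\[
\beta_0=\frac{\|a_0\|}\kappa+1,\qquad \beta_q=\frac{w_{pq}\|e_q\|}\kappa+\frac1N,\qquad \eta_0=\beta_0+\sum_q\beta_q .
\]
The vectors $a_0/\beta_0$ and $w_{pq}e_q/\beta_q$ are simple and have norm at most $\kappa$. Since $\|f_p\|$ and $\tau_p(I)$ are at most $2NB^2\sqrt T$,
\[
2\le\eta_0\le2+\big(\|f_p\|+2\tau_p(I)\big)/\kappa\le3D .
\]

Take the copy with $\eta_0\le\eta\le2\eta_0$. Then $f_p/\eta$ is a convex combination of these simple vectors and zero, so~\eqref{eq:simple} gives $\ip\rho{f_p-\eta v}\le\eta\kappa^2$. By AS1, clipping ensures $\rho_t(\eta v_t-\hat y_t^{(p)})\le0$ in every round. The regret of this copy is therefore
\[
2\ip\rho{f_p-\hat y_p}-\|f_p-\hat y_p\|^2\le2\eta\kappa^2\le4\kappa\big(\|f_p\|+2\tau_p(I)\big)+8\kappa^2 .
\]
Combining the $O(\Lambda)$ copies adds at most $C\Lambda$.
\end{proof}

The second lemma turns subspaces into anchors. It is the usual maximum-volume argument for barycentric spanners~\cite{ak}.

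\begin{myLem}\label{lem:spanner}
Let finitely many vectors $u_j$ lie within distance $\varepsilon$ of a subspace $S$ of dimension at most $k$. There is a set $I$ of at most $k$ indices, with distinct vectors, such that every $u_j$ is within $(k+1)\varepsilon$ of some $\sum_{i\in I}\alpha_iu_i$ with $|\alpha_i|\le1$. If $S$ is an affine subspace, the same holds with $k+1$ in place of $k$ in the conclusion, and with $\sum_i\alpha_i=1$.
\end{myLem}
\begin{proof}
Let $\bar u_j$ be the projection of $u_j$ onto $S$. Among the $\bar u_j$ choose a basis of their span with the largest volume. By Cramer's rule, all coordinates in this basis lie in $[-1,1]$. Undoing the projections changes each of at most $k+1$ terms by at most $\varepsilon$. In the affine case apply the argument to the vectors $(1,\bar u_j)$.
\end{proof}

\begin{myThm}\label{thm:regret}
Assume AS1 and AS2, and let $1\le k\le N$. Let every agent run the unit with all anchor sets of size at most $k$. This takes time $N^{k+O(1)}\Lambda$ per round. On every sequence, every balanced network satisfies
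\[
R(W)\le Ck^{3/2}N^{1/(k+1)}\Lambda\sqrt T .
\]
In particular, $k=\lceil\log N\rceil$ gives $R(W)\le C\Lambda^{5/2}\sqrt T$. For an arbitrary network the same bounds hold for $\sum_p\pi_pR_p(W)$, where $\pi$ is any probability vector such that $(\pi_pw_{pq})$ is balanced.
\end{myThm}
\begin{proof}
It suffices to prove the last statement. The loss of each agent is at most $4T$. So we may assume $\sum_p\pi_p\|y_p-f_p\|^2\le4T$, as otherwise the weighted regret is negative. Then $\sum_p\pi_p\|f_p\|\le3\sqrt T$.

Take the subspaces of Theorem~\ref{thm:tension}. Fix $p$ and put $b_q=\dist(\phi_{pq},S_p)+1/(NB)$. Apply Lemma~\ref{lem:spanner} to the vectors $\phi_{pq}/b_q$ with $\varepsilon=1$, and call the resulting set $I_p$. Every ratio $b_q/b_a$ is at most $D$. Hence $\dist(\phi_{pq},Q_p(I_p))\le(k+1)b_q$, and
\[
\tau_p(I_p)\le(k+1)\Big(1+\sum_qw_{pq}\dist(\phi_{pq},S_p)\Big).
\]
The balanced network $(\pi_pw_{pq})$ has forces $\pi_pf_p$. Theorem~\ref{thm:tension} therefore gives
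\[
\sum_p\pi_p\tau_p(I_p)\le CkN^{1/(k+1)}\sqrt{T\log N}.
\]
Average Lemma~\ref{lem:unit}, with $n=k$, over $\pi$.
\end{proof}

Such a vector $\pi$ always exists, namely a stationary law of the Markov chain with jump rates $w_{pq}$. So Theorem~\ref{thm:regret} covers every directed graph once the agents are weighted by their influence.

\section{Polynomial-Time Forecasting}\label{sec:poly}
Trying all anchor sets of logarithmic size takes quasi-polynomial time. We now sample one anchor set per agent from past states. Each agent keeps a neighborhood that can only shrink. If the neighborhood barely shrinks during the next block of rounds, a random sample from it supplies good anchors for that block. A neighborhood cannot shrink substantially very often.

In this section $k=\lceil\log(2N^2)\rceil$ and $H=\lceil\log(NT)\rceil$. Graphs are undirected and contain all loops.

\subsection{Neighborhood graphs}
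\begin{myLem}\label{lem:graph}
Given $x_1,\dots,x_N\in\R^d$, $r>0$ and $\delta\in(0,1)$, one can compute in time $\mathrm{poly}(N,d,H,\log(1/\delta))$ a graph $G$ on the agents that has the following properties with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] Every balanced network satisfies $r\sum_{(p,q)\notin G}w_{pq}\le CH^2\sqrt{\log N}\sum_p\|f_p\|$.
\item[(b)] For every agent $z$, the points at most $H$ hops from $z$ lie within $20r$ of an affine subspace of dimension at most $k$.
\end{itemize}
\end{myLem}
\begin{proof}
Minimize~\eqref{eq:prices} with $\gamma$ replaced by the empirical measure of a Gaussian sample. This is the dual of a transportation problem. As before, each cell has empirical mass at least $1/N$. As $\psi$ varies, the sets $K_p$ are preimages of orthants of $\R^N$ under one linear map, so they have VC dimension at most $N$. By uniform convergence, a polynomial sample gives $\gamma(K_p)\ge1/(2N)$ for all $p$, with probability at least $1-\delta/2$.

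Define softened cells by
\[
s_p(g)=\frac{\exp\big((\ip g{x_p}-\psi_p)/r\big)}{\sum_q\exp\big((\ip g{x_q}-\psi_q)/r\big)},\qquad
\omega_p=\int s_p\,d\gamma,\qquad d\mu_p=\frac{s_p}{\omega_p}\,d\gamma .
\]
Since $s_p\ge1/N$ on $K_p$, we have $\omega_p\ge1/(2N^2)$. Thus $\mu_p$ has density at most $2N^2$ relative to $\gamma$. It is log-concave because $\log s_p$ is concave. Let $h_p$ and $\Sigma_p$ be its mean and covariance.

By Hoeffding's inequality, polynomially many further samples estimate all the distances $\TV(\mu_p,\mu_q)=\frac12\int|s_p/\omega_p-s_q/\omega_q|\,d\gamma$ within $1/(20H)$, with probability at least $1-\delta/2$. Join $p$ and $q$ if the estimate is at most $3/(20H)$. Then edges have distance at most $1/(5H)$, and non-edges have distance more than $1/(10H)$.

For (a), observe that
\begin{equation}\label{eq:llr}
\log\frac{d\mu_p}{d\mu_q}(g)=-\frac{\ip g{\phi_{pq}}}r+b_q-b_p,\qquad b_p=\frac{\psi_p}r+\log\omega_p .
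\end{equation}
By~\eqref{eq:balance} and Lemma~\ref{lem:entropy},
\[
r\sum_{p,q}w_{pq}\KL(\mu_p\|\mu_q)=-\sum_p\ip{h_p}{f_p}\le\sqrt{2\log(2N^2)}\sum_p\|f_p\| .
\]
Pinsker's inequality gives $\KL(\mu_p\|\mu_q)\ge1/(50H^2)$ on non-edges, which proves (a).

For (b), let $q$ be at most $H$ hops from $z$, so that $\TV(\mu_z,\mu_q)\le1/5$. Put $Y=\log(d\mu_z/d\mu_q)$. Comparing the two measures on $\{Y>1\}$ and on $\{Y<-1\}$ gives
\[
\mu_z(|Y|>1)\le\frac15\Big(\frac1{1-1/e}+\frac1{e-1}\Big)<\frac12 .
\]
By~\eqref{eq:llr}, $Y$ is affine in $g$. The density bound in (F1) now shows that its standard deviation under $\mu_z$ is at most $4$. That is, $\phi_{zq}^\top\Sigma_z\phi_{zq}\le16r^2$. Lemma~\ref{lem:entropy} gives a subspace $S_z$, independent of $q$, with $\dist(x_q,x_z+S_z)\le4e^{3/2}r\le20r$.
\end{proof}

\subsection{Forecaster architecture}
Split the rounds into $m=\lceil T^{1/6}\rceil$ consecutive blocks of length at most $2T/m$. A superscript $i$ restricts a vector to block $i$. Let $\mathcal R$ be a set of $O(\Lambda)$ consecutive powers of two, with smallest element $r_{\min}\le1/(NB)$ and largest element $r_{\max}\ge2B\sqrt T$.

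After block $j$, apply Lemma~\ref{lem:graph} to the points $x_p^j$ at each scale $r\in\mathcal R$, and call the graph $G_r^j$. Put $\bar G_r^i=\bigcap_{j<i}G_r^j$, which is the complete graph for $i=1$. Let $d_r^i$ be its hop distance, possibly infinite, and define
\[
Z_r^i(p)=\sum_ze^{-d_r^i(p,z)}\in[1,N],\qquad \nu_p(z)=\frac{e^{-d_r^i(p,z)}}{Z_r^i(p)} .
\]

A \emph{draw} for $(p,i,r)$ picks a center $z\sim\nu_p$. It then picks $m$ agents independently, each equal to $a$ with probability proportional to $\nu_a(z)$. Before block $i$, agent $p$ makes $\lceil C\Lambda\rceil$ independent draws at each scale. Their union $I_p^i$ has size at most $n=O(m\Lambda^2)$. During the block, the agent runs a fresh unit with $\mathcal I=\{I_p^i\}$. The total time is $\mathrm{poly}(N,T,\log B)$.

\subsection{Regret analysis}
Fix the states. Condition on the graphs, and assume that they all have the properties in Lemma~\ref{lem:graph}. A set of agents \emph{covers} $q$ at $(i,r)$ if $x_q^i$ is within $20(k+2)r$ of an affine combination of their points $x_a^i$ with coefficients in $[-1,1]$. Let $\varepsilon_r^i(q)$ be the probability that a draw for $(q,i,r)$ fails to cover $q$. Call $q$ \emph{good} in block $i$ if $\varepsilon_r^i(q)\le1/2$ for all $r$, and \emph{bad} otherwise. Goodness does not depend on the draws actually made.

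\begin{myLem}\label{lem:bad}
There are at most $CN\Lambda^2$ pairs $(q,i)$ such that $q$ is bad in block $i$.
\end{myLem}
\begin{proof}
Fix $i$ and $r$. Choose $q$ uniformly and make a draw for it, with center $z$ and agents $a_1,\dots,a_m$. Call an agent \emph{near} if it is at most $H$ hops from $z$ in $G_r^i$.

If $q$ is not near, then $d_r^{i+1}(q,z)>H$. Also $d_r^{i+1}\ge d_r^i$ everywhere. Given $q$, the probability that $q$ is not near is therefore at most
\[
\frac{Z_r^i(q)-Z_r^{i+1}(q)+Ne^{-H}}{Z_r^i(q)}\le\log\frac{Z_r^i(q)}{Z_r^{i+1}(q)}+\frac1T .
\]

Given $z$, the agents $q,a_1,\dots,a_m$ are independent and identically distributed, by Bayes' rule. By Lemma~\ref{lem:graph}(b) and Lemma~\ref{lem:spanner}, at most $k+1$ entries of this list are near and not covered by the other entries. By symmetry, $q$ is such an entry with probability at most $(k+1)/(m+1)$.

Add the two bounds and sum over $i$. The logarithms telescope, so
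\[
\frac1N\sum_{i,q}\varepsilon_r^i(q)\le\log N+\frac mT+k+1\le C\Lambda .
\]
Sum over the $O(\Lambda)$ scales. Each bad pair contributes more than $1/2$ to $\sum_{r,i,q}\varepsilon_r^i(q)$.
\end{proof}

A good agent may still have strong springs to bad agents. We remove the bad agents by a Schur complement, known for circuits as Kron reduction~\cite{kron}.

\begin{myLem}\label{lem:kron}
Let $W$ be balanced and let $A$ be a nonempty set of agents. There is a balanced network $W'$ on $A$, of no larger total weight, with the following properties for every choice of the points $x_p$. Its forces satisfy $\sum_{p\in A}\|f'_p\|\le\sum_p\|f_p\|$. For all convex $1$-Lipschitz functions $u_p$,
\[
\sum_{p\in A}\sum_qw_{pq}u_p(x_q)\le\sum_{p,q\in A}w'_{pq}u_p(x_q)+\sum_p\|f_p\| .
\]
\end{myLem}
\begin{proof}
The connected components of a balanced network are strongly connected. Discard those that miss $A$, and let $E$ be the set of remaining agents outside $A$. If $E$ is empty, take $W'=W_{AA}$. Otherwise let
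\[
M=\mathrm{diag}\Big(\sum_qw_{pq}\Big)_{p\in E}-W_{EE}.
\]
Every agent of $E$ has a path to $A$, so $M$ is invertible and $M^{-1}\ge0$ entrywise. We have $M\one=W_{EA}\one$ by definition, and $\one^\top M=\one^\top W_{AE}$ by balance. Hence the nonnegative matrix $P=M^{-1}W_{EA}$ has unit row sums, and the nonnegative matrix $U=W_{AE}M^{-1}$ has unit column sums.

Set $W'=W_{AA}+W_{AE}P=W_{AA}+UW_{EA}$. Each agent of $A$ keeps its row sum and its column sum, so $W'$ is balanced and has no larger total weight. Write points and forces as rows. From $f_E=W_{EA}x_A-Mx_E$ we get
\[
x_E=Px_A-M^{-1}f_E,\qquad f'_A=f_A+Uf_E .
\]
The second identity gives the bound on the forces. The first gives, for $q\in E$,
\[
u_p(x_q)\le\sum_{a\in A}P_{qa}u_p(x_a)+\sum_{b\in E}(M^{-1})_{qb}\|f_b\| .
\]
Multiply by $w_{pq}$, sum over $p\in A$ and $q\in E$, and use the column sums of $U$.
\end{proof}

\begin{myThm}\label{thm:poly}
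Assume AS1 and AS2, and suppose that the states do not depend on the forecaster's random choices. With probability at least $1-1/(NT)$, the polynomial-time forecaster above satisfies
\[
R(W)\le C\Lambda^6T^{5/6}
\]
simultaneously for all balanced networks $W$.
\end{myThm}
\begin{proof}
Choose $\delta=1/(2NTm|\mathcal R|)$, so that all graphs satisfy Lemma~\ref{lem:graph} except with probability $1/(2NT)$. Condition on such graphs.

\emph{Step 1: anchors cover good neighbors.}
If $(p,q)\in\bar G_r^i$, the hop distances from $p$ and from $q$ differ by at most one. Hence $\nu_p\ge e^{-2}\nu_q$. If $q$ is also good in block $i$, a draw for $(p,i,r)$ therefore covers $q$ with probability at least $e^{-2}/2$. By a union bound, except with probability $1/(2NT)$, the set $I_p^i$ covers $q$ at $(i,r)$ for all such $p,q,i,r$. Assume this event.

Fix a balanced $W$. As in Theorem~\ref{thm:regret}, we may assume $\sum_p\|f_p\|^2\le9NT$. By Cauchy--Schwarz,
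\[
\Phi:=\sum_{j=1}^m\sum_p\|f_p^j\|\le3N\sqrt{mT}.
\]

\emph{Step 2: the missed tension is small.}
Fix a block $i$ whose set $A$ of good agents is nonempty. Define $Q_p$ and $\tau_p$ using this block only. Put $u_p(x)=\dist(x-x_p^i,Q_p(I_p^i))$, which is convex and $1$-Lipschitz.

Let $q\in A$. By Step 1, $u_p(x_q^i)\le20(k+2)r$ whenever $(p,q)\in\bar G_r^i$. Also $u_p(x_q^i)\le r_{\max}$ always. Considering the smallest scale at which $(p,q)$ is an edge, if there is one, gives
\[
u_p(x_q^i)\le20(k+2)\Big(r_{\min}+\sum_{r\in\mathcal R}2r\sum_{j<i}\one\big[(p,q)\notin G_r^j\big]\Big).
\]

Take $W'$ from Lemma~\ref{lem:kron}. Its total weight is at most $N^2B$. In every block $j$, the norms of its forces sum to at most $\sum_p\|f_p^j\|$. Lemma~\ref{lem:graph}(a) holds for all balanced networks at once, so it applies to $W'$, extended by zeros. Thus
\begin{align*}
\sum_{p\in A}\tau_p(I_p^i)&\le\sum_{p,q\in A}w'_{pq}u_p(x_q^i)+\Phi\\
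&\le Ck\big(N+|\mathcal R|H^2\sqrt{\log N}\,\Phi\big)+\Phi\ \le\ C\Lambda^{9/2}N\sqrt{mT}.
\end{align*}

\emph{Step 3: summing the regret.}
Apply Lemma~\ref{lem:unit} with $n=O(m\Lambda^2)$ to every good agent in every block. Their total regret is at most
\[
C\sqrt{m\Lambda^3}\,\big(\Phi+m\Lambda^{9/2}N\sqrt{mT}\big)+CNm^2\Lambda^3\le CN\Lambda^6m^2\sqrt T .
\]
A bad agent has regret at most $8T/m$ in a block. By Lemma~\ref{lem:bad}, bad agents contribute at most $CN\Lambda^2T/m$ in total. Divide by $N$ and substitute $m=\lceil T^{1/6}\rceil$.
\end{proof}

The condition on the states holds for any system that does not react to the forecasts. The states may depend arbitrarily on the past of the system.

\section{Lower Bounds}\label{sec:lower}
\begin{myThm}\label{thm:lower}
For every forecaster, possibly randomized, each of the following holds on some fixed sequence with states and targets in $[-1,1]$. All weights below lie in $[-1,1]$.
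\begin{itemize}
\item[(a)] If $100\le T\le N^2/100$, some symmetric network has $\E R(W)\ge\sqrt T/100$.
\item[(b)] If $4$ divides $N$ and $T\le N/4$, some network, not necessarily balanced, has $\E R(W)\ge T/2$. So does some symmetric matrix with weights of both signs.
\end{itemize}
\end{myThm}
\begin{proof}
By averaging, it suffices to use random sequences and to let $W$ depend on the sequence.

(a) Let all $x_p$ and $\xi_p$ be independent and uniform in $\{\pm1\}^T$. Let $f^0_p$ be the forces of the network with all weights $\epsilon=1/(8N)$, and set $y_p=f_p^0+\xi_p/2$. The targets are at most $3/4$ in size, and every forecaster has $\E\|y_p-\hat y_p\|^2\ge T/4$.

For $p<q$ put $\sigma_{pq}=\sigma_{qp}=\mathrm{sign}\ip{\xi_p}{x_q}$, with $\mathrm{sign}\,0=0$. Let $w_{pq}=\epsilon(1+\sigma_{pq})$ and $\Delta_p=f_p-f_p^0=\epsilon\sum_{q\ne p}\sigma_{pq}(x_q-x_p)$. Then
\[
\|y_p-f_p\|^2=T/4-\ip{\xi_p}{\Delta_p}+\|\Delta_p\|^2 .
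\]
For $p<q$, the vectors $x_p$ and $\xi_q$ are centered and independent of $(\xi_p,x_q)$ and of each other. Khintchine's inequality therefore gives
\[
\frac1N\sum_p\E\ip{\xi_p}{\Delta_p}=\frac\epsilon N\sum_{p<q}\E|\ip{\xi_p}{x_q}|\ge\frac{N-1}{16N}\sqrt{\frac T2}\ge\frac{\sqrt T}{46}.
\]

Next fix $p$ and two other agents $q<q'$. If $q<p$, negating $\xi_q$ shows that $\sigma_{pq}\sigma_{pq'}$ and $\sigma_{pq}\sigma_{pq'}\ip{x_q}{x_{q'}}$ have mean zero. If $q>p$, condition on $\xi_p$. The two signs are then independent and centered. The vectors $\sigma_{pq}x_q$ and $\sigma_{pq'}x_{q'}$ are independent, with common mean $\xi_p\,\E|\ip{\xi_p}{x_q}|/T$ of norm at most one. Hence
\[
\E\|\Delta_p\|^2\le2\epsilon^2\Big(\E\Big\|\sum_{q\ne p}\sigma_{pq}x_q\Big\|^2+T\,\E\Big(\sum_{q\ne p}\sigma_{pq}\Big)^2\Big)\le2\epsilon^2(2NT+N^2).
\]
So $\E R(W)\ge\sqrt T/46-T/(16N)-1/32$, which is at least $\sqrt T/100$ in the stated range.

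(b) Call half of the agents followers, and keep their states at zero. Assign to each round two other agents, its leaders, with no agent used twice. They have states $+1$ and $-1$ in that round. All remaining states are zero. In round $t$, half of the followers get a fresh random sign as their target, and the other half get the opposite sign. All other targets are zero. Every forecaster has expected loss at least $T$ on each follower.

Two matrices have zero loss. In the first, each follower $p$ puts weight one on the leader of round $t$ whose state equals $y_t^{(p)}$, for every $t$. In the second, each follower $p$ is joined to the positive leader of round $t$ by the symmetric weight $y_t^{(p)}$. The weights at that leader sum to zero, so it feels no force.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A balanced attractive network can hide large tensions in only logarithmically many directions per agent. As a result, an online forecaster can match the best such network after polylogarithmically many rounds, in polynomial time, without sparsity or excitation. Theorems~\ref{thm:regret} and~\ref{thm:lower} determine the minimax regret for $T\lesssim N^2$ up to a factor $\Lambda^{5/2}$.

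One gap remains. In polynomial time we obtain regret $N^{\varepsilon}\sqrt T$ for any fixed $\varepsilon>0$, or $T^{5/6}$, each up to logarithmic factors. We do not know whether $\mathrm{poly}(\Lambda)\sqrt T$ is attainable in polynomial time. The proofs also use the linearity of~\eqref{eq:law}, and we make no claim for nonlinear pair laws.

\end{document}
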